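# LOCAL COMPLEXITY REGULARIZATION FOR POLYNOMIAL AND ANALYTIC NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Risk bounds for networks estimated from $n$ independent observations usually charge a complexity of order $k\log n$ for $k$ parameters. We reduce this charge for two kinds of networks, uniformly over input distributions. Order $k\log(2D)$ suffices when the output is a polynomial of degree $D$ in the parameters, however large the parameters may be. Order $k\log\log n$ suffices when the output is bounded and analytic on a fixed complex neighborhood of a bounded parameter set, as it is for a tanh network with bounded inputs and weights. For squared error, given a known bound on $E[Y^2\mid X]$, a convex combination of clipped networks attains the resulting index of resolvability with leading constant one and an exponential tail. For analytic likelihoods with an integrable envelope, penalized maximum likelihood has squared Hellinger risk at most twice the index plus $2/n$. Both complexity orders are optimal in the worst case over the respective families, for $n$ large relative to $k$ and $D$.

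## I. INTRODUCTION

The Network Convergence Theorem of Barron [1], which builds on work with Cover [2], bounds the risk of an estimated network by a multiple of the index of resolvability

$$R_n=\inf_{f\in\Gamma}\Big(r(f,f^*)+\lambda\frac{C(f)}{n}\Big).\tag{1}$$

Here $r(f,f^*)$ is the excess squared error or log-likelihood loss, and the complexities satisfy $\sum_f e^{-C(f)}\le c_0$. Placing $k$ parameters on a grid gives $C(f)$ of about $(k/2)\log n$. For squared error, the response and the networks must be bounded.

Later work sharpened this result in several ways. Aggregation gives leading constant one for finite collections of bounded functions [3,4]. Covering arguments handle nonlinear parametric families, but retain a logarithm of the sample size [5,6]. So do the covering bounds for polynomial images in [7]. Recent logarithm-free rates for Hölder functions [8] combine global entropy bounds with sharper approximation.

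The logarithm can be avoided when a local entropy or offset complexity is controlled [9,10]. For singular models this is a separate problem, solved for location mixtures in [11]. Singular learning theory gives order $1/n$ asymptotically at a fixed distribution [12]. For linear families with unrestricted coefficients and inputs, expected excess risk of order $k/n$ is proved in [13,14]. The closest work to ours is [14], which also gives the deviation bound $(k\log(n/k)+\log(1/\delta))/n$ for linear families when $E[Y^2\mid X]$ is bounded.

We strengthen the squared error and likelihood conclusions of Barron's theorem by replacing summability with a weaker local condition. Nonlinear networks satisfy this condition with much smaller complexities, without assumptions on identifiability or Fisher information. For squared error we use a new estimator, and neither the response nor the polynomial networks need be bounded. For likelihood we keep the criterion of [1]. We do not change the conclusion of [1] for general bounded losses, and we make no claim of efficient computation.

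Section II assigns complexities to network families and proves the inequality behind them. Section III defines the estimators. Section IV gives the main theorem and matching lower bounds, and Section V treats classification.

## II. NETWORK COMPLEXITY

A family is a set $F=\{f(\cdot,\theta):\theta\in\Theta\}$ of measurable real functions, with $\Theta\subset\mathbf R^k$. We take $\Theta$ countable, for instance all rational points of a cube or of $\mathbf R^k$. No grid spacing is imposed. Logarithms are natural unless marked.

Suppose $\Theta\subset[-A,A]^k$, and let $\Theta^\rho$ be the set of points of $\mathbf C^k$ at maximum-norm distance less than $\rho$ from $\Theta$. A real function $u(z,\theta)$ has *analytic envelope* $G(z)$ if it has an extension that is holomorphic in $\theta\in\Theta^\rho$, measurable in $z$, and bounded in modulus by $G(z)$.

We assign a number $K(F)$ to three kinds of families.

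**(a) Single functions.** Set $K(F)=0$.

**(b) Polynomial families.** Here $f(x,\theta)$ is a polynomial in $\theta$ for each $x$. There are positive integers $D_1,\dots,D_k$ such that every monomial $\prod_l\theta_l^{e_l}$ that occurs satisfies $\sum_l e_l/D_l\le1$. Total degree at most $D$ is the case $D_l\equiv D$. Set

$$K(F)=\sum_{l=1}^k\log(17D_l)+3.\tag{2}$$

**(c) Analytic families.** For squared error, $f(x,\theta)$ has a constant analytic envelope $B\ge1$. For a likelihood $p(y\mid f(x))$ with dominating measure $\nu$, we require instead that $p(y\mid f(x,\theta))^{1/4}$ have an analytic envelope with $\int G(x,y)^4\nu(dy)\le B^4$ for all $x$. In either case set

$$K(F)=k\log\big(17\lceil 4A/\rho\rceil D^*\big)+4,\qquad D^*=\lceil\log_2(7n^2B)\rceil.\tag{3}$$

**Remarks:** The three classes of polynomial networks in [1] fall under (b), with unrestricted coefficients. A network with $L$ layers of quadratic units has total degree at most $2^L-1$, so $K=O(kL)$. The four-layer networks with univariate polynomials of degree $m$ have total degree at most $2m+2$. For the projection pursuit networks $\sum_{j\le J}g_j(a_j\cdot x)$ on $\mathbf R^d$, with each $g_j$ of degree $m$, take $D_l=2$ for the coefficients of the $g_j$ and $D_l=2m$ for the directions. This gives $K=O(Jm+Jd\log(2m))$.

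Tanh networks fall under (c). Suppose there are $L$ layers, the last a linear unit, and each unit has a bias and at most $W$ inputs. Let $x\in[-1,1]^d$ and let all parameters lie in $[-A,A]$. Put $S=2(W+1)(A+1)$ and $\rho=S^{-L}/2$.

On the strip $|\mathrm{Im}\,t|\le\pi/4$ we have $|\tanh t|\le1$ and $|\tanh' t|\le2$. By induction, a complex parameter change of size at most $\rho$ moves the linear combinations in layer $l$ by at most

$$(W+1)\rho+2WAS^{l-1}\rho\le S^l\rho\le1/2.$$

Thus $f$ is holomorphic on $\Theta^\rho$, with $|f|\le S$ and $|\mathrm{Im}\,f|\le1/2$. The logistic likelihood $1/(1+e^{-2yf})$ then has positive real part and modulus at most one. For the unit-variance Gaussian likelihood, $\int G^4dy\le e^{1/8}(1+S)$. Hence $B=S$ serves for squared error and for both likelihoods, and for $n\ge3$,

$$K(F)=O\big(k(L\log S+\log\log n)\big).$$

This is of smaller order than $k\log n$ whenever $L\log S=o(\log n)$.

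The numbers (2) and (3) come from the following inequality, which takes the place of a union bound over a grid.

**Product Lemma:** *Let $Z_1,\dots,Z_n$ be independent. Let $\xi_i(\theta)$ be complex polynomials in $\theta\in\mathbf R^k$, with monomials restricted as in (b), whose coefficients are square-integrable mean-zero functions of $Z_i$. There is a random variable $\kappa\ge0$ with $E\kappa\le17\prod_l(17D_l)$ such that, almost surely, for all $\theta$ and all complex $c$,*

$$\prod_{i=1}^n|c+\xi_i(\theta)|^2\le\kappa\prod_{i=1}^n\Big(|c|^2+\tfrac{17}{16}E|\xi_i(\theta)|^2\Big).\tag{4}$$

**Remark:** Counting the dimension of a space of products is the method used for zero patterns in [15]. We combine it, one degree at a time, with the familiar fact that the diagonal of a projection kernel has mean equal to its rank.

**Proof:** Expand

$$\prod_i(c+\xi_i(\theta))=\sum_{s=0}^nc^{n-s}\sigma_s(\theta),\qquad\sigma_s(\theta)=\sum_{|I|=s}\prod_{i\in I}\xi_i(\theta).$$

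Independence and centering give $V_s:=E|\sigma_s(\theta)|^2=\sum_{|I|=s}\prod_{i\in I}E|\xi_i(\theta)|^2$.

Each monomial of $\sigma_s$ satisfies $\sum_l e_l/D_l\le s$. Divide each $e_l$ by $D_l$ with remainder. The quotients sum to at most $s$, so there are at most $N_s=\binom{s+k}{k}\prod_lD_l$ monomials. All the variables $\sigma_s(\theta)$ therefore lie in one subspace of $L^2$ of dimension at most $N_s$.

Let $\kappa_s$ be the sum of the squared moduli of an orthonormal basis of this subspace. Then $E\kappa_s\le N_s$. By the Cauchy–Schwarz inequality, almost surely $|\sigma_s(\theta)|^2\le\kappa_sV_s$ for all $\theta$. With $a=17/16$, a second application gives

$$\Big|\sum_sc^{n-s}\sigma_s\Big|^2\le\Big(\sum_sa^{-s}\kappa_s\Big)\Big(\sum_s|c|^{2(n-s)}a^sV_s\Big).$$

The last factor is the product on the right of (4). Take $\kappa=\sum_sa^{-s}\kappa_s$ and use $\sum_{s\ge0}\binom{s+k}{k}a^{-s}=17^{k+1}$. ∎

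Analytic families reduce to polynomial ones by Taylor approximation.

**Approximation Lemma:** *If $u$ has analytic envelope $G$, then $\Theta$ splits into at most $\lceil4A/\rho\rceil^k$ cells, on each of which $u(z,\cdot)$ is within $2^{-D}G(z)$ of a real polynomial of total degree at most $D$. Its coefficients are measurable and bounded by constant multiples of $G(z)$.*

**Proof:** Use cubes of side at most $\rho/2$, and choose $\theta_0\in\Theta$ in each nonempty cell. For $\theta$ in that cell, $t\mapsto u(z,\theta_0+t(\theta-\theta_0))$ is holomorphic for $|t|<2$. Its $m$th Taylor coefficient has modulus at most $2^{-m}G(z)$. Take the real part of the Taylor polynomial at $\theta_0$. Cauchy's estimates bound its coefficients. ∎

## III. PERFORMANCE CRITERIA

Let $Z_i=(X_i,Y_i)$, $i\le n$, be independent copies of $Z=(X,Y)$. Write $P$ for integration over $Z$ and $P_n$ for the sample average.

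The candidate set $\Gamma$ is a disjoint union of countably many families $F_m$. A function may occur under several labels. Given $\pi_m>0$ with $\sum_m\pi_m\le1$, set

$$C(f)=K(F_m)+\log(1/\pi_m),\qquad f\in F_m.\tag{5}$$

Families consisting of single functions give the complexities of [1], normalized so that $c_0=1$.

### Loss Functions

For squared error, $f^*(x)=E[Y\mid X=x]$ and $r(f,f^*)=P(f-f^*)^2$. We assume

$$E[Y^2\mid X]\le1\quad\text{almost surely}.\tag{6}$$

A known bound $b^2$ reduces to this case on dividing $Y$ and the networks by $b$.

For likelihood loss, write $p_f=p(y\mid f(x))$. The true conditional density is $p^*=p_{f^*}$, where $f^*$ need not belong to $\Gamma$. Then $r(f,f^*)=P\log(p^*/p_f)$, and the average squared Hellinger distance is

$$H^2(f)=E_X\int\big(\sqrt{p_f}-\sqrt{p^*}\big)^2d\nu.$$

### Complexity Regularization

Put $\phi_j(t)=t^j/(1+t^2)$ for $j=1,2$. Both functions are 1-Lipschitz, and $\phi_j^2\le\phi_2$. Let $\epsilon_i$ be independent uniform signs.

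**Definition:** A real function $C$ on a countable set $\Gamma$ is *locally summable* if

$$E\sup_{f\in\Gamma}\exp\Big\{\frac14\sum_{i=1}^n\Big(\epsilon_i\phi_j(h_i)-\frac12\phi_2(h_i)\Big)-C(f)\Big\}\le1,\qquad h_i=w_i(f(x_i)-v_i),\tag{7}$$

for $j=1,2$, all inputs $x_i$, all $|v_i|\le1$, and all $|w_i|\le n$.

Taking $w_i=0$ shows that $C\ge0$. The condition is a bounded, exponential version of the offset complexity in [10].

**Network Summability Theorem:** *If each $F_m$ is of type (a), (b), or (c) for squared error, then the complexities (5) are locally summable. If each is of type (a), or of type (c) for the likelihood, then*

$$E\sup_{f\in\Gamma}\exp\Big\{\frac12\sum_{i=1}^n\log\frac{p_f}{p^*}(Z_i)+\frac n4H^2(f)-C(f)\Big\}\le1.\tag{8}$$

**Proof:** A supremum of nonnegative terms over a union is at most the sum of the suprema. It suffices to treat one family, with $C=K(F)$.

For a single function, (7) follows from $\cosh(\phi_j/4)\le e^{\phi_2/32}$.

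For a polynomial family, apply (4) with $c=1$ and $\xi_i=\zeta_ih_i$. When $j=1$, take $\zeta_i=\omega\epsilon_i$, where $|\omega|=1$ and $\mathrm{Re}\,\omega=1/8$. When $j=2$, take $\zeta_i=\sqrt{-1}\,\epsilon_i'\sqrt{1+\epsilon_i/4}$, with further independent signs $\epsilon_i'$. In both cases $E\zeta_i=0$ and $E|\zeta_i|^2=1$. Moreover,

$$\frac{|1+\zeta_ih_i|^2}{1+\frac{17}{16}h_i^2}=\frac{1+\epsilon_i\phi_j(h_i)/4}{1+\phi_2(h_i)/16}\ge\exp\Big\{\frac14\epsilon_i\phi_j(h_i)-\frac18\phi_2(h_i)\Big\},$$

since $t-t^2\le\log(1+t)\le t$ for $|t|\le1/2$. As $17<e^3$, this proves (7).

For an analytic family, use the Approximation Lemma with $D=D^*$. It changes each $h_i$ by at most $1/(7n)$, and hence the exponent by less than one. Apply the polynomial case in each cell and sum.

For (8), put $U=(p_f/p^*)^{1/4}$, so that $PU^2=1-H^2/2$. This settles the case of a single function. For an analytic family, use the norm

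$$\|V\|_*^2=(PV)^2+\tfrac{17}{16}\mathrm{Var}\,V\le\tfrac{17}{16}PV^2.$$

Since $\mathrm{Var}\,U\le P(U-1)^2\le P(U^2-1)^2\le H^2$, we have $\|U\|_*^2\le1-H^2/4$. Also $1-H^2/4\ge1/2$.

In each cell, $U$ is within $\tau=2^{-D^*}G/(p^*)^{1/4}$ of a polynomial of degree at most $D^*$ with square-integrable coefficients. Here

$$P\tau^2=4^{-D^*}E_X\int G^2\sqrt{p^*}\,d\nu\le4^{-D^*}B^2\le(7n)^{-2}.$$

Adding $\tau$ gives a polynomial $U^+$ with $0\le U\le U^+\le U+2\tau$. By the triangle inequality,

$$\|U^+\|_*\le(1-H^2/4)^{1/2}\Big(1+\frac1{2n}\Big).$$

Apply (4) with $c=PU^+$ and $\xi_i=U^+(Z_i)-PU^+$. Throughout the cell,

$$\prod_iU(Z_i)^2\le\kappa\|U^+\|_*^{2n}\le e\,\kappa\,e^{-nH^2/4}.$$

Summing over the cells proves (8). ∎

For likelihood loss, $\hat f_n$ is a measurable choice that minimizes

$$-P_n\log p_f+\lambda C(f)/n\tag{9}$$

to within $1/n$. For $\lambda\ge2$, (8) shows that this criterion is almost surely bounded below.

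For squared error we combine the quadratic term of Q-aggregation [4] with truncated pairwise comparisons, an idea of Audibert and Catoni [16]. We also penalize the amount by which a network is clipped on the sample. This penalty is what permits unrestricted coefficients.

Let $T(t)=\max(-1,\min(t,1))$, $\alpha=1/250$, and $\lambda=10^5$. Define

$$\bar f=T(f),\qquad\tilde Y=nT(Y/n),\qquad s_f=\min\Big\{(f-\bar f)^2,\frac1{2\alpha^2}\Big\},$$

$$\mathrm{pen}(f)=\tfrac12P_ns_f+\lambda C(f)/n.$$

For a finitely supported probability $\mu$ on $\Gamma$, put $f_\mu=\sum_f\mu(f)\bar f$. Compare it with $g\in\Gamma$ through

$$\begin{aligned}J(\mu,g)={}&P_n\Big[f_\mu^2-\bar g^2+\sum_f\mu(f)\Big\{\frac12(\bar f-\bar g)^2-\frac2\alpha T\big(\alpha\tilde Y(\bar f-\bar g)\big)\Big\}\Big]\\&+\sum_f\mu(f)\,\mathrm{pen}(f)-\mathrm{pen}(g).\end{aligned}\tag{10}$$

**Definition:** The squared error estimator is $\hat f_n=f_{\hat\mu}$, where $\hat\mu$ is the first finitely supported rational probability, in a fixed enumeration, with $\sup_gJ(\hat\mu,g)\le1/n$.

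Such a probability exists. Suppose first that $\Gamma$ is finite. The function $J(\mu,\mu')=\sum_g\mu'(g)J(\mu,g)$ is continuous, convex in $\mu$, and linear in $\mu'$. It vanishes when $\mu=\mu'$, since $T$ is odd and the quadratic terms cancel. The minimax theorem gives a $\mu$ with $\max_gJ(\mu,g)\le0$.

In general, $J(\mu,g)+\mathrm{pen}(g)$ is a Lipschitz function of $(\bar g(X_i))_i\in[-1,1]^n$, uniformly in $\mu$. Divide this cube into finitely many small cells, and choose a network of nearly least penalty from each occupied cell. Apply the finite case to these networks and round the weights. The resulting supremum over $\Gamma$ can be made smaller than $1/n$.

## IV. CONVERGENCE RESULTS

We can now state the main result.

**Local Convergence Theorem:**

*(i) For squared error, assume (6) and let $C$ be locally summable. In particular, $C$ may be given by (5) for families of types (a), (b), and (c). With $\lambda=10^5$, the estimator defined by (10) satisfies*

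$$E\,r(\hat f_n,f^*)\le R_n+\frac2n.\tag{11}$$

*For every $0<\delta<1$, with probability at least $1-\delta$,*

$$r(\hat f_n,f^*)\le R_n+\frac{2+\lambda\log(1/\delta)}n.\tag{12}$$

*(ii) For likelihood loss, let $C$ be given by (5) for families of types (a) and (c), and let $\lambda\ge2$. The estimator defined by (9) satisfies*

$$E\,H^2(\hat f_n)\le2R_n+\frac2n.\tag{13}$$

**Remarks:** The estimators depend neither on $\delta$ nor on the distribution of $X$. The numerical constants have not been optimized.

For polynomial networks with $k_m$ unrestricted parameters and total degree $D_m$, the right side of (12) is at most

$$\inf_m\Big\{\inf_{f\in F_m}P(f-f^*)^2+c\,\frac{k_m\log(2D_m)+\log(1/\pi_m)+\log(1/\delta)}n\Big\},$$

with an absolute constant $c$. For the tanh networks of Section II, $k_m\log(2D_m)$ is replaced by $k_m(L_m\log S_m+\log\log n)$. The same complexity applies in (13) for logistic and Gaussian likelihoods. For these networks with bounded inputs, continuity shows that rational parameters give the same infimum as real ones.

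The proof of (i) uses three deviation inequalities. Call a random variable $\Xi$ *admissible* if $Ee^\Xi\le1$. Convex combinations of admissible variables are admissible. From now on $\mu$ ranges over the finitely supported rational probabilities, and $C_\mu=\sum_f\mu(f)C(f)$.

**Deviation Lemma:** *Let $C$ be locally summable. Fix measurable functions with $|v(x)|\le1$ and $|w(z)|\le n$, and put $h_f=w(f-v)$. Define*

$$Q_\mu=\sum_f\mu(f)\phi_2(h_f),\qquad\Phi_\mu(z)=\varphi\Big(z,\sum_f\mu(f)\chi\big(z,T(h_f(z))\big)\Big),$$

*where $\varphi$ and $\chi$ are measurable, 1-Lipschitz in their second argument, and zero when that argument is zero. Each of the following holds simultaneously for all $\mu$, with its own admissible $\Xi$:*

$$PQ_\mu\le3P_nQ_\mu+16(C_\mu+\Xi)/n,\tag{14}$$

$$P_nQ_\mu\le3PQ_\mu+16(C_\mu+\Xi)/n,\tag{15}$$

$$(P-P_n)\Phi_\mu\le\tfrac32(P+P_n)Q_\mu+8(C_\mu+\Xi)/n.\tag{16}$$

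**Proof:** We use the following contraction inequality [17, proof of Theorem 4.12]. If $\psi$ is 1-Lipschitz with $\psi(0)=0$, then for suprema over a bounded set of pairs $(a,u)$,

$$E\sup e^{a+\epsilon\psi(u)}\le E\sup e^{a+\epsilon u}.$$

It extends to countable sets by monotone convergence, and to sums by conditioning on the other signs.

Let $\Phi_\mu^\circ$ be $\Phi_\mu$ with $\phi_1$ in place of $T$. Let $U_\mu$ be one of $Q_\mu$, $-Q_\mu$, and $\Phi_\mu^\circ$. Conditionally on the sample,

$$E_\epsilon\sup_\mu\exp\Big\{\frac14\sum_i\Big(\epsilon_iU_\mu(Z_i)-\frac12Q_\mu(Z_i)\Big)-C_\mu\Big\}\le1.\tag{17}$$

For $\pm Q_\mu$ the exponent is linear in $\mu$, so this is (7) with $j=2$. For $\Phi_\mu^\circ$, contraction removes $\varphi$. Linearity then reduces the supremum to point masses, and a second contraction removes $\chi$. What remains is (7) with $j=1$.

Now set

$$\Xi=\sup_\mu\Big\{\frac n8\Big[(P-P_n)U_\mu-\frac12(P+P_n)Q_\mu\Big]-C_\mu\Big\}.$$

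By Jensen's inequality, $Ee^\Xi$ can only increase if $P$ is replaced by the average over an independent sample $(Z_i')$. Randomly exchanging $Z_i$ and $Z_i'$ multiplies $U_\mu(Z_i')-U_\mu(Z_i)$ by $\epsilon_i$ and leaves the other terms unchanged. The exponent is then the average of two exponents of the form (17). Convexity gives $Ee^\Xi\le1$.

The choices $\pm Q_\mu$ give (14) and (15). Finally, $|T(t)-\phi_1(t)|\le\phi_2(t)$, as one checks separately for $|t|\le1$ and $|t|\ge1$. Hence $|\Phi_\mu-\Phi_\mu^\circ|\le Q_\mu$, which gives (16). ∎

**Proof of part (i):** Abbreviate $r(f,f^*)$ to $r(f)$. Fix $g\in\Gamma$ with $r(g)<\infty$; if there is none, the claims are trivial. Put $\Delta_f=\bar f-\bar g$ and $h_f=\alpha(f-\bar g)$.

Take $v=\bar g$ in the Deviation Lemma. Let $Q_\mu$ correspond to $w=\alpha$, and $\tilde Q_\mu$ to $w=\alpha\tilde Y$. Condition (6) and the concavity of $t/(1+t)$ give $P\tilde Q_\mu\le PQ_\mu$. Define

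$$\Phi_\mu=\frac\alpha2(f_\mu^2-\bar g^2),\qquad\Psi_\mu=-\sum_f\mu(f)T(\alpha\tilde Y\Delta_f).$$

Both have the form required in (16). Indeed, $\alpha\Delta_f$ is $h_f$ clipped to the interval $I=[-\alpha(1+\bar g),\alpha(1-\bar g)]$, which contains zero and lies in $[-1,1]$. For $\Phi_\mu$, let $\chi$ clip to $I$ and take $\varphi(z,u)=\frac\alpha2\big(T(\bar g+u/\alpha)^2-\bar g^2\big)$. For $\Psi_\mu$, use $w=\alpha\tilde Y$, let $\chi$ clip to $\tilde YI$, and take $\varphi(z,u)=-u$. This works because clipping maps to intervals containing zero commute.

We next bound the truncation bias, using $|t-T(t)|\le t^2/4$. First, $P|Y-\tilde Y|\le1/(4n)$. Second, $(\alpha\Delta_f)^2\le\min(h_f^2,1)\le2\phi_2(h_f)$, so (6) gives

$$P\big|\alpha\tilde Y\Delta_f-T(\alpha\tilde Y\Delta_f)\big|\le\tfrac12P\phi_2(h_f).$$

Since $r(f_\mu)-r(\bar g)=P[f_\mu^2-\bar g^2-2Y(f_\mu-\bar g)]$ and $|\Delta_f|\le2$, it follows that

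$$\frac\alpha2\big(r(f_\mu)-r(\bar g)\big)\le P(\Phi_\mu+\Psi_\mu)+\frac12PQ_\mu+\frac\alpha{2n}.$$

Apply (16) to $\Phi_\mu$ and $\Psi_\mu$, and then (15) to $\tilde Q_\mu$. The right side is at most

$$P_n(\Phi_\mu+\Psi_\mu)+8PQ_\mu+\frac32P_nQ_\mu+\frac\alpha{2n}+\frac{40C_\mu+8\Xi_1+8\Xi_2+24\Xi_3}n.$$

Apply (14) to $8PQ_\mu$, with variable $\Xi_4$, and multiply by $2/\alpha=500$. With the admissible variable $\Xi=(8\Xi_1+8\Xi_2+24\Xi_3+128\Xi_4)/168$, we obtain

$$r(f_\mu)-r(\bar g)\le\frac2\alpha P_n(\Phi_\mu+\Psi_\mu)+\frac{51}\alpha P_nQ_\mu+\frac{1+84000(C_\mu+\Xi)}n.\tag{18}$$

The clipping penalty enters through the pointwise bound

$$\phi_2(h_f)\le\min(1,h_f^2)\le2\alpha^2(\Delta_f^2+s_f).$$

We have $102\alpha\le1/2$, $84000\le\lambda$, and $C_\mu\ge0$. Comparing (18) with (10) therefore gives, for every $\mu$,

$$r(f_\mu)\le r(\bar g)+J(\mu,g)+\mathrm{pen}(g)+\frac{1+84000\,\Xi}n.\tag{19}$$

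It remains to pay for the clipping penalty of $g$. Since $|f^*|\le1$, we have $r(\bar g)+Ps_g\le r(g)$. Also $0\le s_g/32000\le1$, and $e^u\le1+2u$ on $[0,1]$. Thus

$$\Xi_5=\frac n{16000}\Big(\frac12P_ns_g-Ps_g\Big)$$

is admissible. Taking $\mu=\hat\mu$ in (19) yields

$$r(\hat f_n)\le r(g)+\frac{\lambda C(g)+2}n+\frac\lambda n\big(0.84\,\Xi+0.16\,\Xi_5\big).$$

The variable in parentheses is admissible, and $\hat f_n$ does not depend on $g$. Letting $g$ approach the infimum in (1) gives

$$E\exp\Big\{\frac n\lambda\Big(r(\hat f_n)-R_n-\frac2n\Big)\Big\}\le1.$$

Jensen's inequality gives (11), and Markov's inequality gives (12). ∎

**Proof of part (ii):** This is the usual resolvability argument [1,2], with (8) replacing the union bound. Let $\Xi$ be the supremum of the exponent in (8), so that $E\Xi\le0$. For every $g$ with $r(g)<\infty$,

$$\frac n4H^2(\hat f_n)\le\Xi+\frac12\Big(\sum_i\log\frac{p^*}{p_{\hat f_n}}(Z_i)+\lambda C(\hat f_n)\Big)\le\Xi+\frac12\Big(\sum_i\log\frac{p^*}{p_g}(Z_i)+\lambda C(g)+1\Big).$$

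Take expectations and then the infimum over $g$. ∎

The factors $\log D$ and $\log\log n$ cannot be removed under these hypotheses.

**Lower Bound Theorem:** *Let $Y\in\{-1,1\}$.*

*(i) If $D\ge3$ and $4n\ge k(D+1)\log(D+1)$, there are an input distribution and a polynomial family $F$, with $k$ parameters and total degree $D$, such that every estimator satisfies*

$$E\,P(\hat f_n-f^*)^2\ge\frac{k\log(D+1)}{32n}$$

*for some regression function $f^*\in F$.*

*(ii) If $n\ge e^{33}$ and $k\le\sqrt n$, the same holds for an analytic family with $A=\rho=B=1$, with lower bound $\frac k{32n}\log\big(\frac1{11}\log n\big)$.*

**Remark:** These families depend on $n$. We do not claim that $\log\log n$ is necessary for a fixed tanh architecture.

**Proof:** Put $M=D+1$ and $\gamma^2=kM(\log M)/(4n)\le1$. Let $X$ be uniform on $kM$ points labelled $(l,m)$. Let $\ell_1,\dots,\ell_M$ be the Lagrange basis polynomials for $M$ equally spaced nodes from $-1$ to $1$. Define

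$$f((l,m),\theta)=\gamma\,\ell_m(\theta_l)$$

for rational $\theta\in[-1,1]^k$, and let $f$ vanish at other inputs. Draw the $\theta_l$ independently and uniformly from the nodes. Row $l$ of $f^*$ then has one entry $\gamma$, and its other entries are zero.

Condition on the other rows, and compare with the law in which row $l$ is zero. The relative entropy of the sample is at most $n\gamma^2/(kM)=\frac14\log M$. By Fano's inequality, every estimate of $\theta_l$ errs with probability at least $3/4-\log2/\log M\ge1/4$.

Estimate $\theta_l$ by the candidate row nearest to row $l$ of $\hat f_n$. An error forces the sum of squared errors in that row to be at least $\gamma^2/2$. The average risk is therefore at least $\gamma^2/(8M)$, which proves (i).

For (ii), take $D=\lfloor(\log n)/11\rfloor\ge3$. For complex $|t|\le2$,

$$|\ell_m(t)|\le\frac{(3D/2)^D}{(m-1)!\,(D-m+1)!}\le\frac{(3D)^D}{D!}\le9^D.$$

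Since $M\log M\le2^D$ and $162^D\le\sqrt n$, we have $\gamma^281^D\le1/4$. Hence $\gamma\le1$, and $|f|\le1/2$ on $\Theta^1$. Part (i) now applies. ∎

In the last family, the Bernoulli likelihood $(1+yf)/2$ is of type (c) with $B=2^{1/4}$. For $Y=\pm1$, the squared difference of two means is at most four times the squared Hellinger distance. Thus one quarter of the lower bound also holds for the Hellinger risk in (13).

## V. CLASSIFICATION

Finally, let $Y\in\{-1,1\}$, so that (6) holds automatically, and classify by the sign of $\hat f_n$. Let $\mathcal E_n$ be the probability of error given the sample, minus the Bayes probability of error.

**Local Classification Theorem:** *Under part (i) of the Local Convergence Theorem, let $\varepsilon_n$ be the right side of (12). With probability at least $1-\delta$, $\mathcal E_n\le\sqrt{\varepsilon_n}$. If also $|E[Y\mid X]|\ge\eta>0$ almost surely, then $\mathcal E_n\le\varepsilon_n/\eta$ on the same event. Under part (ii) with the logistic likelihood, $E\,\mathcal E_n\le2\sqrt{2R_n+2/n}$.*

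**Proof:** Write $m(x)=E[Y\mid X=x]$. Then $\mathcal E_n$ is the integral of $|m|$ over the set where the estimated decision differs from the Bayes decision. On that set $|m|\le|\hat f_n-m|$. Under the margin condition, also $|m|\le(\hat f_n-m)^2/\eta$ there. The first two claims follow from (12) and the Cauchy–Schwarz inequality. For the logistic likelihood, apply the same argument to the fitted mean $\tanh\hat f_n$, and use $P(\tanh\hat f_n-m)^2\le4H^2(\hat f_n)$ and (13). ∎
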